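# Upper bounds for integrated information with multi-valued units

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaeemzadeh and Tononi showed that the overlapping mechanisms of a binary system cannot all reach their maximal integrated information. We ask how many states a unit needs before this competition becomes negligible. For $N$ conditionally independent units with $q$ states each, let $\gamma\le\log_2 q$ be the largest total integrated information of the distinctions, per potential connection. As $N\to\infty$, the ceiling $\log_2 q$ is asymptotically attained exactly when $q$ grows faster than every power of $N$. Below that range there are infinitely many jumps: for each fixed integer $r\ge1$, we have $\gamma\sim\frac1r\log_2(q/N)$ when $N^{1+1/r}\ll q\ll N^{1+1/(r-1)}$, with no upper restriction for $r=1$.

For all large $N$ and all $q\ge C\log_2N$, with $C$ an absolute constant, we also determine $\gamma$ up to constant factors. We do so both with and without the requirement that distinctions be congruent with the system's cause-effect state. In this range, congruence costs a constant factor if $q\le N/\log_2N$, and a factor of order $\log N$ if $q\ge N^{1+\delta}$ for fixed $\delta>0$. The results concern candidate systems in a single state, which need not be complexes.

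## Author summary

In integrated information theory, subsets of a system compete: a highly irreducible subset limits the irreducibility of those that overlap it. We show that the strength of this competition depends on how many states a unit can take. In a large system whose units have few states, a typical subset obtains a vanishing fraction of its maximum. With very many states, all subsets of two or more units can approach their maxima together, but only by specifying conflicting effects. If they must agree on one effect, a loss logarithmic in the size of the system remains.

## 1 Introduction

Integrated information theory (IIT) describes a system by the causes and effects that its subsets, called mechanisms, specify irreducibly [1, 2]. Zaeemzadeh and Tononi [3] studied how large this irreducibility, $\varphi$, can be. For $N$ binary units they proved $\varphi(M)\le|M|N$, and hence $\sum_M\varphi(M)\le N^22^{N-1}$, which they call Bound I. They found two obstructions to equality: *inter-order* constraints between nested mechanisms, and *intra-order* constraints between mechanisms of equal size. The systems they evaluated fall far below Bound I, with sums that grow roughly as $2^N$.

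They also remark that their results extend to non-binary units. With $q$ states per unit, the ceiling is multiplied by $\log_2q$. But the impossibility of equality does not tell us how close a system can come. Is a substantial conflict between parts and wholes a property of integration, or a property of small alphabets?

We know of no earlier treatment of this question. Gomez et al. [4] computed integrated information for small multi-valued networks under an earlier version of IIT. Mayeux [5] proved lower bounds on $\Phi$ for a family of binary complexes. Neither determines how the extremal values depend on $q$.

We find three sources of conflict. When $q$ is well above $N$, the intra-order constraints subtract $\log_2N$ from the value of each connection. The inter-order constraints divide what remains by an integer that depends on $q$ and $N$. Both losses become negligible for very large alphabets. The third source is the congruence requirement of IIT 4.0 [1], and its cost persists however large $q$ is.

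The proofs borrow four ideas from other fields: Lubell's random chains [6], first-level Fourier estimates on product spaces [7], the Marcinkiewicz integral [8], and Talagrand's random monotone formulas [9]. Our counting units are related to the threshold construction in [3].

### 1.1 Outline

- Section 2.1 bounds the integrated information of one mechanism.
- Sections 2.2 and 2.3 quantify the inter-order and intra-order constraints for arbitrary systems.
- Section 2.4 shows that these bounds are achieved, and locates the jumps.
- Section 3 treats congruent distinctions.

Section 4 compares the bounds and Section 5 lists open problems. All proofs are in the appendices.

Logarithms have base 2, and $|y|_+=\max\{y,0\}$. We write $a\ll b$ for $a/b\to0$, and $a\asymp b$ for equality up to absolute constant factors. Limits are taken as $N\to\infty$, with $q$ depending on $N$.

## 2 Upper bounds for mechanism integrated information

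Let $S$ be a set of $N$ units, each taking a *symbol* in $\{0,\dots,q-1\}$. The units update independently given the previous state $x$, and unit $j$ outputs $v$ with probability $p_j(v\mid x)$. After relabelling, the current state is all zeros, so a mechanism is just a nonempty set $M\subseteq S$. For $A\subseteq S$, causal marginalization gives
$$g_{j,v}(A)=\mathbb E\,[\,p_j(v\mid x)\mid x_A=0\,],\qquad x\text{ uniform}.$$

We use the definitions of [1, 3]. The effect repertoire over a purview $Z$ is $\pi_e(z\mid M)=\prod_{j\in Z}g_{j,z_j}(M)$. Averaging the corresponding repertoires over all states of $M$ gives $\pi_e(z;M)$. The *maximal effect state* $z$ maximizes
$$\pi_e(z\mid M)\log\frac{\pi_e(z\mid M)}{\pi_e(z;M)}.$$
Its probability $\pi=\pi_e(z\mid M)$ is the *selectivity*.

A partition $\theta=\{(M^{(k)},Z^{(k)})\}$ divides both $M$ and $Z$ into parts, which may be empty. If $M^{(k)}=M$, then $Z^{(k)}$ must be empty. Let $M_j$ be the mechanism part paired with $j\in Z$. The partition severs $\mathcal N(\theta)=\sum_{j\in Z}|M\setminus M_j|$ connections, and its loss is
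$$\pi\,\Big|\sum_{j\in Z}\log\frac{g_{j,z_j}(M)}{g_{j,z_j}(M_j)}\Big|_+ .$$
The second factor is the *informativeness*. The minimum information partition (MIP) minimizes the loss divided by $\mathcal N(\theta)$, and $\varphi_e(M,Z)$ is the loss at the MIP. Finally, $\varphi_e(M)=\max_Z\varphi_e(M,Z)$ and $\varphi(M)=\min\{\varphi_c(M),\varphi_e(M)\}$. The cause side is defined in Appendix A. Our results hold however ties are resolved.

Since $\sum_M|M|N=N^22^{N-1}$, we define the *yield*
$$\gamma=\gamma(N,q)=\sup\frac{\sum_M\varphi(M)}{N^22^{N-1}},$$
where the supremum is over all such systems. Bound I becomes $\gamma\le\log q$. Throughout, we use
$$\lambda=\frac Nq,\qquad L=\log\frac{2q\log N}{N}.$$

### 2.1 Single mechanism

Fix $0<\epsilon\le1/4$. We say that $M$ is *sharp* for unit $j$, with symbol $v$, if $g_{j,v}(M)\ge1-\epsilon$. There is at most one such symbol. For $A\subset M$, set
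$$\ell_j(A,M)=\Big|\log\frac{g_{j,v}(M)}{g_{j,v}(A)}\Big|_+$$
in that case, and $\ell_j(A,M)=0$ otherwise.

**Lemma 1.** *Let $\varnothing\ne T\subseteq M$. Then $g_{j,v}(M\setminus T)\ge q^{-|T|}g_{j,v}(M)$, and*
$$\varphi_e(M,Z)\le\frac{|M|}{|T|}\,\pi\sum_{j\in Z}\Big|\log\frac{g_{j,z_j}(M)}{g_{j,z_j}(M\setminus T)}\Big|_+\le|M||Z|\log q.\tag{1}$$
*The units with $g_{j,z_j}(M)<1-\epsilon$ contribute at most $|M|\epsilon^{-1}\log q$ to the middle expression. Consequently,*
$$\frac{\varphi_e(M)}{|M|}\le\frac{\log q}{\epsilon}+\frac1{|T|}\sum_{j\in S}\ell_j(M\setminus T,M).\tag{2}$$

The first assertion and the ceiling in (1) are the $q$-state forms of Lemma 1 and Theorem 1 of [3]. The next lemma identifies the maximal effect states in our constructions.

**Lemma 2.** *Suppose that $g_{j,z_j}(M)\ge1-\epsilon$ for all $j\in Z$, and put $\pi=\pi_e(z\mid M)$. If $\pi\log(\pi/g_{j,z_j}(\varnothing))>\epsilon|M|\log q$ for some $j\in Z$, then $z$ is the unique maximal effect state.*

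### 2.2 Inter-order constraints

A marginalized unit lands in its current state with probability $1/q$. A mechanism therefore sometimes imitates one of its supersets by chance. If it is to be sharp, it must agree with those supersets. The next two lemmas measure this effect. They concern one output unit, whose index we omit, and $A+i$ means $A\cup\{i\}$.

**Lemma 3.** *For every $A\subseteq S$:*

*(a) $\sum_{i\notin A}(g_v(A+i)-g_v(A))^2\le q\,g_v(A)(1-g_v(A))$ for each symbol $v$.*

*(b) All but at most $32q\epsilon$ of the sharp sets $A+i$, $i\notin A$, have one common symbol.*

*(c) If at least $m$ of them have symbol $v$, then $g_v(A)\ge\frac14\min\{1,m/q\}$.*

**Lemma 4.** *Let $f$ be a function of the state with values in $[0,1]$, and let $g(A)=\mathbb E[f\mid x_A=0]$. If $T$ is a uniformly random $t$-element subset of $S\setminus A$, then*
$$\big(\mathbb E_T\,g(A\cup T)\big)^2\le g(A)\Big(1+\frac{qt}{N-|A|}\Big)^t.$$

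Lemma 3 gives a bound for small alphabets.

**Theorem 1.** *For all $N\ge1$ and $q\ge2$, $\gamma=O(q/N)$.*

For larger alphabets, Lemma 4 shows that a sharp symbol usually survives the addition of several random units. If it survives $r-1$ additions, then only about one addition in $r$ can produce a new sharp symbol.

**Proposition 1.** *Let $r\ge1$ be an integer, let $0<\epsilon\le1/4$, and suppose that*
$$\tau:=\big(\epsilon\,(1+3qr/N)^{r-1}\big)^{1/4}\le1/4.$$
*Then, with $\rho=1/r+r\tau+O(N^{-1/2})$,*
$$\gamma\le\rho\Big(2+\log\Big(1+\frac{2q}{\rho N}\Big)\Big)+2\tau+\Big(\frac1\epsilon+64q\epsilon\Big)\frac{\log q}{N}.$$

### 2.3 Intra-order constraints

Unless $q$ is enormous, many mechanisms of the same size must specify the same symbol. After a cut, the remaining part may then be completed by chance to a different mechanism with the same effect. This lowers the loss.

**Proposition 2.** *Let $N$ be large, $q\ge2$, and $N/3\le K\le2N/3$. In every system, the average of $\varphi(M)/(KN)$ over the mechanisms of size $K$ is at most*
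$$\log\Big(1+\frac{3q\lceil\log N\rceil}{N}\Big)+O\Big(\frac{\log q}{\log N}\Big).$$
*The same bound holds for $\gamma$.*

### 2.4 Achieving the bounds

Consider units that count the zeros in their input and report the count in bins of width $r$. After small modifications that control the cause side and the MIP, they give the following.

**Proposition 3.** *Suppose that $q\gg N$, and that $r$ is an integer with $1\le r\le\log N$ and $N\lambda^r\to0$. There are systems in which, uniformly over all $M$ with $|M|\ge2$ and $|M|$ divisible by $r$,*
$$\varphi(M)\ge(1-o(1))\,|M|N\log(q/N).$$
*In particular, $\gamma\ge(1-o(1))\,r^{-1}\log(q/N)$.*

For fixed $r$, this matches the upper bounds, including the constant.

**Theorem 2.** *Fix an integer $r\ge1$. Suppose that $q\gg N^{1+1/r}$ and, if $r\ge2$, that $q\ll N^{1+1/(r-1)}$. Then*
$$\gamma=(1+o(1))\,\frac1r\log\frac qN .$$

**Corollary 1.** *We have $\gamma/\log q\to1$ if and only if $\log q/\log N\to\infty$. In that case, there are systems in which every mechanism of two or more units has $\varphi(M)=(1-o(1))|M|N\log q$.*

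Together with the construction of Section 3, the same bounds give the order of $\gamma$ over a much wider range.

**Theorem 3.** *There is an absolute constant $C$ such that, for all large $N$,*
$$\gamma\asymp\begin{cases}q/N,&C\log N\le q\le N/\log N,\\[2pt] L^2/\log q,&q\ge N/\log N.\end{cases}$$

## 3 Upper bounds for congruent distinctions

In Proposition 3, mechanisms of different sizes specify different symbols for the same unit. IIT 4.0 admits a distinction into the cause-effect structure only if it is *congruent* [1]. This means that its cause and effect states are restrictions of the maximal cause and effect states of the whole system, namely those of the mechanism $S$ over the purview $S$. Define $\gamma^\circ$ like $\gamma$, but sum only over congruent distinctions.

**Theorem 4.** *There is an absolute constant $C$ such that, for all large $N$,*
$$\gamma^\circ\asymp\begin{cases}q/N,&C\log N\le q\le N/\log N,\\[4pt] \min\Big\{\dfrac{L^2}{\log q},\ \dfrac1{\log(1+(\log N)/L)}\Big\},&q\ge N/\log N.\end{cases}$$
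*In particular, for fixed $\delta>0$ and $q\ge N^{1+\delta}$, the yield $\gamma$ has order $\log q$ and $\gamma^\circ$ has order $\log q/\log N$, with constants depending on $\delta$.*

The extra logarithm arises because a mechanism must resist the removal of $t$ units for every $t$. When each output unit has only one admissible symbol, it can on average protect against only a bounded number of dyadic scales of $t$. The output units must therefore be shared among the roughly $\frac12\log N$ scales between $1$ and $\sqrt N$.

The matching construction assigns one group of units to each scale. Random monotone formulas handle the smallest cuts, and periodic counters handle the larger ones.

## 4 Comparison of the bounds

Table 1 summarizes the results for $q=\lceil N^a\rceil$ with $a$ fixed, and for faster growth. The statements are asymptotic, and none relies on numerical evaluation.

**Table 1. The largest attainable fraction of Bound I.** Constants in $\Theta$ may depend on $a$.

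| Alphabet | $\gamma/\log q$ | $\gamma^\circ/\log q$ |
|---|---|---|
| $0<a<1$ | $\Theta(N^{a-1}/\log N)$ | same order |
| $a=1$ | $\Theta\big((\log\log N/\log N)^2\big)$ | same order |
| $1+\frac1r<a<1+\frac1{r-1}$, $r\ge2$ | $\frac1r(1-\frac1a)+o(1)$ | $\Theta(1/\log N)$ |
| $a>2$ | $1-\frac1a+o(1)$ | $\Theta(1/\log N)$ |
| $\log q/\log N\to\infty$ | $1-o(1)$ | $\Theta(1/\log N)$ |

The limiting fraction jumps at every exponent $a=1+1/r$. For example, it rises from $1/9$ to $1/6$ at $a=3/2$, and from $1/4$ to $1/2$ at $a=2$.

## 5 Discussion and future directions

Changing the alphabet does more than rescale integrated information. For $C\log N\le q\le N/\log N$, the optimal total is proportional to the number of states, although the ceiling grows only with its logarithm. For very large alphabets, overlap alone costs a vanishing fraction of the ceiling. The conflict between parts and wholes that survives in this limit comes from requiring them to specify compatible effects.

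Several questions remain. We have no matching lower bound for $q<C\log N$. We have not determined the leading constant when $q\asymp N^{1+1/r}$, nor the leading constants in Theorem 4. As in [3], our systems are candidates optimized for one state, and we do not show that they satisfy the exclusion postulate. We have also not optimized the sum over relations.

## Supporting information

**Appendix A.** Integrated cause information: definitions, and a rule that makes it nearly maximal.

**Appendix B.** Proofs.

## Appendix A. Integrated cause information

For a past state $z$ of a purview $Z$, the likelihood of the mechanism's current state is
$$P(z)=\prod_{j\in M}\mathbb E[p_j(0\mid x)\mid x_Z=z].$$
The cause repertoire is $\pi_c(z)=P(z)/\sum_{z'}P(z')$. The maximal cause state maximizes $\pi_c(z)\log(q^{|Z|}\pi_c(z))$. Hence a unique most likely state is the unique maximal state.

Under a partition, each $j\in M$ is conditioned only on its own purview part, which gives a likelihood $P^\theta(z)$. The loss is $\pi_c(z)\,|\log(P(z)/P^\theta(z))|_+$. The MIP and $\varphi_c$ are then defined as on the effect side.

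Thus the cause side depends only on the functions $p_j(0\mid\cdot)$. Both of our constructions use the following choice. Put
$$u=(1,\dots,1),\quad t_0=N-\lceil N/\log q\rceil,\quad\alpha=(\log q)^N,\quad\kappa=\alpha(q-2)^{-t_0}.$$
Let $f(u)=1$. Let $f(x)=\kappa$ if $x$ has no zero coordinate and differs from $u$ in exactly $t_0$ coordinates. Let $f(x)=0$ otherwise. Set $p_j(0\mid x)=f(x)/2$ for all $j$.

**Lemma 5.** *As $N,q\to\infty$, uniformly over $|M|\ge2$, we have $\varphi_c(M)\ge(1-o(1))|M|N\log q$. Every maximally irreducible cause of such a mechanism is a restriction of $u$, which is the system's maximal cause state.*

*Proof.* For large $N$ and $q$, we have $t_0\ge N/2$ and $\kappa q^{N/4}<1$. If $|Z|\ge3N/4$, the sum of $f$ over the extensions of $z$ is at least $1$ for $z=u_Z$, and less than $1$ otherwise. So $u_Z$ is the maximal cause state.

Take $Z=S$. The selectivity is
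$$\Big(\sum_xf(x)^{|M|}\Big)^{-1}\ge(1+2^N\alpha\kappa)^{-1}=1-o(1).$$
If mechanism unit $j$ loses $t_j$ inputs, the informativeness is $\sum_j(t_j\log q-s(t_j))$, where
$$s(t)=\log\Big(1+\alpha\binom t{t_0}\Big).$$
Here $s(t)=0$ for $t<t_0$, and always $s(t)\le N\log(2\log q)=o(N\log q)$. The summands are therefore nonnegative, and the MIP maximizes $\sum_js(t_j)/\sum_jt_j$.

Every maximizer $t^*$ of $s(t)/t$ on $\{1,\dots,N\}$ satisfies $t^*\ge t_0$. It also satisfies $t^*<N$, because
$$s(N)-s(N-1)\le\log\frac N{N-t_0}\le\log\log q<\frac{s(N)}N.$$
Some partition has $t_j=t^*$ for all $j$: split $M$ into two nonempty parts, give each $N-t^*$ purview units, and pair the remaining purview units with the empty set. At any MIP, therefore, each $t_j$ is either zero or a maximizer.

If $t_j=0$, the part containing $j$ holds the whole purview. It cannot then hold all of $M$, so another mechanism unit loses all $N$ inputs. This is impossible, since $N$ is not a maximizer. Hence every $t_j\ge t_0=(1-o(1))N$, which proves the lower bound.

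Finally, marginalizing $t$ inputs lowers a probability by a factor of at most $q^t$. A purview with $|Z|<3N/4$ thus gives at most $\frac34|M|N\log q$, and is not maximally irreducible. ∎

## Appendix B. Proofs

### B.1 Single mechanism

*Proof of Lemma 1.* The event $x_T=0$ has probability $q^{-|T|}$, which gives the first assertion. The partition $\{(T,\varnothing),(M\setminus T,Z)\}$ severs $|T||Z|$ connections, and the MIP severs at most $|M||Z|$. Comparing their normalized losses gives (1).

If $n$ purview units have $g_{j,z_j}(M)<1-\epsilon$, then $\pi n\le ne^{-\epsilon n}\le1/\epsilon$. Each of their logarithms is at most $|T|\log q$. This proves the remaining claims. ∎

*Proof of Lemma 2.* Any other state $z'$ has $\pi_e(z'\mid M)\le\epsilon$ and $\pi_e(z';M)\ge q^{-|M|}\pi_e(z'\mid M)$. Its score is therefore at most $\epsilon|M|\log q$. Dropping all factors but the $j$th before averaging over the states of $M$ gives $\pi_e(z;M)\le g_{j,z_j}(\varnothing)$. So $z$ has a larger score. ∎

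### B.2 Inter-order constraints

*Proof of Lemma 3.* (a) Condition on $x_A=0$. The functions $(q\mathbf 1[x_i=0]-1)/\sqrt{q-1}$, for $i\notin A$, are orthonormal and have mean zero. Their inner products with $p(v\mid x)$ are $(g_v(A+i)-g_v(A))/\sqrt{q-1}$. The variance of $p(v\mid x)$ is at most $g_v(A)(1-g_v(A))$. Apply Bessel's inequality.

(b) Let $I$ be the set of $i\notin A$ for which $A+i$ is sharp, and let $v_i$ be its symbol. By (a) applied at $A+i$, at most $16q\epsilon$ indices $i'$ satisfy $g_{v_i}(A+i+i')\le1/2$. If $v_i\ne v_{i'}$, one of these two symbols has probability at most $1/2$ given $A+i+i'$. So at most $32q\epsilon|I|$ ordered pairs have different symbols. If the most frequent symbol occurs $m$ times, there are at least $|I|(|I|-m)$ such pairs. The claim follows.

(c) If $g_v(A)<1/4$, then $m$ of the differences in (a) are at least $1/2$. Hence $m/4\le q\,g_v(A)$. ∎

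*Proof of Lemma 4.* Condition on $x_A=0$, and let $F(x)=q^t\Pr_T(x_T=0)$. Then $\mathbb E_Tg(A\cup T)=\mathbb E[fF]$. For an independent copy $T'$ of $T$,
$$\mathbb EF^2=\mathbb E\,q^{|T\cap T'|}=\mathbb E_T\sum_{U\subseteq T}(q-1)^{|U|}\Pr(U\subseteq T')\le\Big(1+\frac{qt}{N-|A|}\Big)^t.$$
Apply the Cauchy–Schwarz inequality and $f^2\le f$. ∎

*Proof of Theorem 1.* Take $\epsilon=1/(4\sqrt q)$. Average (1) over the singletons $T=\{i\}$, using the maximally irreducible purview $Z$:
$$\varphi_e(M)\le\pi\sum_{i\in M}\sum_{j\in Z}\Big|\log\frac{g_{j,z_j}(M)}{g_{j,z_j}(M\setminus\{i\})}\Big|_+.$$
Units with $g_{j,z_j}(M)<1-\epsilon$ contribute at most $4N\sqrt q\log q=O(qN)$. For each other nonzero term, write $A=M\setminus\{i\}$, $g=g_{j,z_j}$, and $\Delta=g(M)-g(A)>0$.

First suppose that $g(A)\ge1/4$. Then
$$\log\frac{g(M)}{g(A)}\le6\Delta\le\frac{6\Delta^2}{1-g(A)}+6(1-g(M)).$$
Since $\pi\sum_j(1-g_{j,z_j}(M))\le1$, the last summands contribute at most $6N$ per mechanism. For fixed $(A,j)$, Lemma 3(a) bounds the sum of the first summands over $i$ by $6q\sum_vg_{j,v}(A)=6q$.

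Now fix $(A,j)$ and consider the terms with $g(A)<1/4$. By Lemma 3(b), all but $8\sqrt q$ of them share one symbol. The exceptions contribute at most $8\sqrt q\log q=O(q)$. If $m$ terms share the symbol, Lemma 3(c) bounds their sum by $m\log(4q/m)=O(q)$.

Summing over $M$ and over $(A,j)$ gives $\sum_M\varphi_e(M)=O(qN2^N)$. ∎

**Random chains.** Order $S$ uniformly at random, and let $A_K$ consist of the first $K$ units. With $\beta_K=\binom{N-1}{K-1}2^{1-N}$,
$$\frac{\sum_M\varphi(M)}{N^22^{N-1}}=\sum_{K=1}^N\beta_K\,\frac{\mathbb E\varphi(A_K)}{KN}.\tag{3}$$
The weights are unimodal, sum to one, and are at most $N^{-1/2}$. By Chebyshev's inequality, the sizes outside $[N/3,2N/3]$ have total weight $O(1/N)$.

If the elements of a set $I$ of sizes are at least $r$ apart, then
$$\sum_{K\in I}\beta_K\le\frac1r+\frac2{\sqrt N}.\tag{4}$$
Indeed, bound each $\beta_K$ by the average of the $r$ consecutive weights that start at $K$ and run toward the mode. After we discard at most two elements near the mode, these intervals are disjoint and do not cross it.

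*Proof of Proposition 1.* By (2), the yield of a system is at most $(\log q)/(\epsilon N)$ plus the average of $\ell_j(A,A+i)$. The average is over all units $j$ and all $N2^{N-1}$ pairs $(A,i)$ with $i\notin A$.

Fix $j$. Call $(A,i)$ a *switch* if $A+i$ is sharp with a symbol $v$ for which $g_v(A)<1-\tau$. Other pairs have $\ell_j\le-\log(1-\tau)\le2\tau$.

We first count switches. Call a switch from $A_{K-1}$ to $A_K$ *lasting* if $g_v(A_{K+t})\ge1-\tau$ for all $0\le t<r$ with $K+t\le N$. For $K\le2N/3$, Lemma 4 applied to $1-p_j(v\mid\cdot)$ gives
$$\mathbb E\,[\,1-g_v(A_{K+t})\mid A_{K-1},A_K\,]\le\tau^2.$$
By Markov's inequality, the switch fails to last with conditional probability at most $r\tau$.

A lasting switch excludes a switch in each of the next $r-1$ steps. Any sharp set reached in those steps has symbol $v$, and its predecessor gives $v$ probability at least $1-\tau$. A fraction $\beta_K$ of all pairs has $|A+i|=K$. By (4), the fraction of pairs that are switches is at most $\rho$.

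For each $A$, set aside the at most $32q\epsilon$ exceptions in Lemma 3(b). They add at most $64q\epsilon(\log q)/N$ to the average. Let $m(A)$ count the remaining switches at $A$. By Lemma 3(c), their total contribution is at most $\psi(m(A))$, where
$$\psi(m)=m\big(2+\log(1+q/m)\big),\qquad\psi(0)=0.$$
This function is increasing and concave, and the mean of $m(A)$ is at most $\rho N/2$. By Jensen's inequality, these switches add at most $(2/N)\psi(\rho N/2)$ to the average. This is the first term of the claimed bound. ∎

### B.3 Intra-order constraints

*Proof of Proposition 2.* Take $\epsilon=1/4$ and $t=\lceil\log N\rceil$. Fix $j$ and condition on $A_{K-t}=A$. Let $P_v$ be the probability that $A_K$ is sharp for $j$ with symbol $v$. Lemma 4 gives
$$(P_v/2)^2\le g_{j,v}(A)(1+3qt/N)^t.$$
A distribution on $q+1$ outcomes has entropy at most $\log(q+1)$. Hence
$$\begin{aligned}\mathbb E\,\ell_j(A,A_K)&\le t\log(1+3qt/N)+2\sum_vP_v\log(2/P_v)\\&\le t\log(1+3qt/N)+2\log(2q+2).\end{aligned}$$
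Substitute this in (2) with $T=A_K\setminus A_{K-t}$. The bound for $\gamma$ follows from (3), since the other sizes contribute $O((\log q)/N)$. ∎

### B.4 Achieving the bounds

From now on, $X$ denotes the set of zero coordinates of the input. Given $x_A=0$, it has the law of $A\cup R$, where $R$ contains each unit independently with probability $1/q$. Thus $\mathbb E|R|=\lambda$.

*Proof of Proposition 3.* Every unit follows the same rule.

- If $|X|\ge r$, it outputs $\lfloor|X|/r\rfloor$.
- If $X=\varnothing$, it outputs each integer $k\in[1,N/r]$ with probability $(4\lambda)^{kr}$, and outputs $0$ as in Appendix A.
- All remaining probability goes to the symbol $q-1$.

Since $\lambda\to0$, this is a valid rule and $q-1>N$.

Let $|M|=K=kr\ge2$ and $g=g_{j,k}$. For positive integers $t$, we have $\Pr(|R|\ge t)\le\lambda^t$. It follows that
$$g(M)\ge1-\lambda^r,\qquad g(M\setminus T)\le\lambda^{|T|}\quad(0<|T|<K),$$
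$$(1-\lambda)(4\lambda)^K\le g(\varnothing)\le(5\lambda)^K.$$
The state $(k,\dots,k)$ of the purview $S$ has selectivity $1-o(1)$. It is maximal by Lemma 2 with $\epsilon=\lambda^r$, because $\lambda^r\log q\ll\log(1/\lambda)$.

For $0<|T|<K$, these estimates give
$$\log\frac1{10\lambda}\le\frac1K\log\frac{g(M)}{g(\varnothing)}<\log\frac1{2\lambda}\le\frac1{|T|}\log\frac{g(M)}{g(M\setminus T)}.$$
Every partition removes at least one input from each purview unit. Its informativeness per severed connection is a weighted average of the ratios in this display. Hence every MIP severs all connections, and
$$\varphi_e(M)\ge(1-o(1))KN\log\frac1{10\lambda}.$$
Lemma 5 supplies the cause side.

Finally, apply (4) to the other $r-1$ residue classes. The multiples of $r$ have total weight at least $1/r-2r/\sqrt N=(1-o(1))/r$. The weight of $K=1$ is negligible, so (3) gives the bound on $\gamma$. ∎

*Proof of Theorem 2.* The condition $q\gg N^{1+1/r}$ says that $N\lambda^r\to0$, so Proposition 3 gives the lower bound. Also $\log q=O(\log(q/N))$, since $r$ is fixed. For $r=1$, the upper bound is Proposition 2.

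For $r\ge2$, we have $(q/N)^{r-1}\ll N$. Choose $\epsilon$ with $1/N\ll\epsilon\ll(N/q)^{r-1}$. In Proposition 1, the quantities $\tau$, $1/(\epsilon N)$ and $q\epsilon/N$ all tend to zero, and $\rho\to1/r$. ∎

*Proof of Corollary 1.* If $\log q/\log N\to\infty$, apply Proposition 3 with $r=1$. Otherwise, $q\le N^a$ along a subsequence, for some fixed $a\ge1$. On this subsequence, Proposition 2 gives $\gamma/\log q=o(1)$ where $q\le\sqrt N$. Where $q>\sqrt N$, we have $1+3q\lceil\log N\rceil/N\le qN^{-1/3}$, so $\gamma/\log q\le1-1/(3a)+o(1)$. ∎

*Proof of the upper bounds in Theorem 3.* Use Theorem 1 for $q\le N/\log N$, and $\gamma\le\log q$ for $q\ge N^{1.1}$.

In the remaining range, take $\epsilon=N^{-1/2}$ and $r=\lceil(\log N)/(12L)\rceil\le\log N$. Then $1+3qr/N\le2^{L+1}\le4^L$. So $\tau\le N^{-1/12}$ and $\rho\le2/r$. Proposition 1 gives $\gamma=O(L/r)=O(L^2/\log q)$. ∎

The lower bounds in Theorem 3 are completed at the end of B.5.

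### B.5 Congruent distinctions

*Proof of the upper bounds in Theorem 4.* Since $\gamma^\circ\le\gamma$, it remains to prove the second term of the minimum, for $q\ge N/\log N$. Put
$$D=\lfloor\sqrt N\rfloor,\quad L_t=L+1+\log t,\quad\omega_t=\frac1{t(t+1)L_t},\quad V=\sum_{t=1}^Dt\omega_t.$$
Then $1+3qt/N\le2^{L_t}$ and $\sum_{t\ge d}\omega_t\le1/(dL_d)$. Comparison with an integral gives $V\asymp\log(1+(\log N)/L)$.

Let $z^\circ$ be the system's effect state, and write $g_j=g_{j,z_j^\circ}$ and $h_j=-\log g_j$. Let $\varphi^\circ$ equal $\varphi$ on congruent distinctions and zero elsewhere. For $N/3\le K\le2N/3$ and $t\le D$, Lemma 1 with $\epsilon=1/4$ gives
$$\frac{t\,\varphi^\circ(A_K)}K\le4t\log q+\sum_{j:\ g_j(A_K)\ge3/4}h_j(A_{K-t}).\tag{5}$$
Multiply by $\beta_K\omega_t$ and sum over $K$ and $t$. We bound the contribution of a fixed unit $j$ by exchanging the two sums, as in the classical estimate for the Marcinkiewicz integral [8].

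For $y\le2N/3$, let $d(y)$ be the least $d\in[1,D]$ with $g_j(A_{y+d})\ge3/4$. Let $\bar\beta_y=\max_{1\le t\le D}\beta_{y+t}$. Unimodality gives $\sum_y\bar\beta_y\le1+D/\sqrt N\le2$. The contribution of $j$ is at most
$$\sum_y\bar\beta_y\,\frac{h_j(A_y)}{d(y)L_{d(y)}},$$
where the fraction is read as zero if $d(y)$ does not exist.

Condition on $A_y$, and let $P_d=\Pr(d(y)=d)$. By Lemma 4, $h_j(A_y)\le dL_d+2\log(2/P_d)$ whenever $P_d>0$. The conditional expectation of the fraction is therefore at most
$$\sum_dP_d\Big(1+\frac{2\log(2/P_d)}d\Big)\le7.$$
Here we used $P\log(1/P)\le dP+2^{-d}$.

Each unit thus contributes at most $14$ in expectation. By (3) and (5),
$$\gamma^\circ\le14/V+O((\log q)/N).$$
The last term is absorbed, because $V\log q=O(\log^2N)$. ∎

*Proof of the lower bounds in Theorem 4.* Assume that $q\ge C\log N$, where $C$ and then $N$ are sufficiently large.

**Step 1: parameters.** Set
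$$r=\begin{cases}\lceil64\lambda\rceil,&q\le N/\log N,\\ \lceil128(\log N)/L\rceil,&q>N/\log N,\end{cases}\qquad\Lambda=\log\frac r\lambda,\qquad W=\sum_{0\le k\le\log N}\frac1{\Lambda+k}.$$
In the second case, $r/\lambda\ge64\cdot2^L/L$, so $\Lambda\ge6+L/4$. In both cases,
$$6\le\Lambda\le\log q,\qquad r\Lambda\ge4\log N,\qquad \frac Nr\ge\frac{C}{65}\log N,\qquad W\le\frac{1+\log N}{\Lambda}.$$
For $y\ge r$, the Chernoff bound gives
$$\Pr(|R|\ge y)\le(e\lambda/y)^y\le(\lambda/y)^{y/2}.\tag{6}$$
In particular, $\Pr(|R|\ge r)\le N^{-2}$.

Let $H=cN\min\{\Lambda/r,1/W\}$, where $c\le10^{-4}$ is a small absolute constant. Then $H/\Lambda\to\infty$ and $H\le10^{-4}N\log q$.

It suffices to prove $\gamma^\circ=\Omega(H/N)$. Indeed, in the first case $\Lambda/r\asymp q/N=O(1/W)$. In the second case, $\Lambda/r=\Omega(L^2/\log q)$ and $W=O(\log(1+(\log N)/L))$.

**Step 2: the system.** For $b\ge0$, let $K_b=\lceil N/2-\sqrt N\rceil+4rb$. *Band* $b$ is the interval $[K_b-2r,K_b+2r)$. Each unit is *on* or *off*, depending on $X$. All units are off if $|X|<K_0$, and all are on if $X=S$. For other inputs, there are two kinds of unit.

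- *Periodic units.* For each integer $0\le k\le\log N$ and each residue $a$ modulo $6$, take $n_k=\lfloor N/(12W(\Lambda+k))\rfloor$ units. With $d_k=2^kr$, they are on when $\lfloor|X|/d_k\rfloor$ is congruent to $a$ or $a+1$. There are at most $N/2$ periodic units.
- *Formula units.* All other units use random formulas of Talagrand's type [9]. Put $w=\lfloor N/(4r)\rfloor$. Independently for each unit, each band $b$, and each tuple in $S^w$, declare the tuple a *term* with probability $K_b^{-w}$. The unit is on when $X^w$ contains one of its terms for the band containing $|X|$.

An on unit outputs $1$. An off unit outputs $1$ with probability $2^{-H}$ if $|X|\ge N/3$, and never otherwise. The symbol $0$ is produced as in Appendix A. All remaining probability is spread evenly over $\{2,\dots,q-1\}$.

Write $g_j=g_{j,1}$, and let $\hat g_j(A)$ be the probability that $j$ is on at $A\cup R$. Then $\hat g_j\le g_j\le\hat g_j+2^{-H}$.

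Call $M$ *eligible* if its size $K$ satisfies $K\le N/2+\sqrt N$ and $K_b\le K<K_b+r$ for some $b$. At least a quarter of the sizes within $\sqrt N$ of $N/2$ qualify. So a constant fraction of all mechanisms is eligible.

Fix an eligible $M$. Let $Z$ consist of the formula units having a band-$b$ term in $M^w$, together with the periodic units for which $a\equiv\lfloor K/d_k\rfloor$. All these units are on at $M\cup R$ if $|R|<r$. Hence
$$g_j(M)\ge1-N^{-2}\qquad(j\in Z).\tag{7}$$

**Step 3: small cuts are costly.** We claim that the following holds with probability $1-o(1)$ over the formulas. We have $|Z|\ge c_1N$ for an absolute constant $c_1>0$. Moreover, for every $T\subset M$ with $1\le t=|T|\le N/50$, there are $J\subseteq Z$ and $\eta\in[2,H]$ such that
$$\hat g_j(M\setminus T)\le2^{-\eta}\quad(j\in J),\qquad\eta|J|\ge40Ht|Z|/N.\tag{8}$$

*Case $t\le2r$.* Fix a formula unit and consider its band-$b$ terms. Let $E_1$ be the event that $M^w$ contains exactly one term, and that this term has an entry in $T$. The expected number of terms in $M^w$ is $(K/K_b)^w\in[1,e]$. The fraction of tuples meeting $T$ is $1-(1-t/K)^w\ge t/(16r)$. Therefore $\Pr(E_1)=\Omega(t/r)$.

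Let $\xi$ be the probability, over $R$, that $(M\cup R)^w\setminus M^w$ contains a term. Since $w/K\le1/r$,
$$\mathbb E\xi\le K_b^{-w}\,\mathbb E\big[(K+|R|)^w-K^w\big]\le e\big(\mathbb Ee^{|R|/r}-1\big)\le e\big(e^{2\lambda/r}-1\big)\le6\lambda/r.$$
So the event $E_2=\{\xi\le12\lambda/r\}$ has probability at least $1/2$. It is independent of $E_1$, because the two events concern disjoint sets of tuples.

Suppose that both events hold. The unit can be on at $(M\setminus T)\cup R$ only if $|R|\ge r$, or $R$ restores the unique term, or a term outside $M^w$ is present. Hence
$$\hat g_j(M\setminus T)\le\frac\lambda r+\frac1q+\frac{12\lambda}r\le2^{4-\Lambda}\le2^{-\Lambda/3}.$$

Let $J$ be the set of formula units satisfying both events. Its mean size is at least $2c_1Nt/r$, for a suitable absolute $c_1$. By the Chernoff bound, $|J|\ge c_1Nt/r$ except with probability $\exp(-c_1Nt/(4r))$. For large $C$, this is at most $N^{-2t}$, so a union bound covers all $T$ in this case.

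Now (8) holds with $\eta=\Lambda/3$, provided that $c\le c_1/120$. Taking $t=r$ gives $|Z|\ge c_1N$.

*Case $2r<t\le4\sqrt N$.* Choose $k$ with $2d_k<t\le4d_k$. Let $J$ be the $n_k$ periodic units of scale $k$ in $Z$. They are off in the four blocks of length $d_k$ preceding the block that contains $K$. The size $K-t$ lies in those four blocks, and turning the units on requires $|R|>t-d_k>d_k$. By (6), we may take $\eta=\min\{t(\Lambda+k)/8,H\}$.

Since $W(\Lambda+k)\le(1+\log N)^2$, we have $n_k\ge N/(24W(\Lambda+k))\ge40t$. Therefore
$$\eta|J|\ge\min\{Nt/(192W),\,40Ht\}=40Ht.$$

*Case $t>\max\{2r,4\sqrt N\}$.* Reaching size $K_0$ requires $|R|\ge t/2$. By (6), we may take $J=Z$ and $\eta=\min\{t\Lambda/4,H\}$. This is at least $40Ht/N$, which proves the claim.

**Step 4: locating the MIP.** Assume the conclusion of Step 3, and put $h_j=-\log g_j$. For large $q$,
$$\Pr(|R|\ge N/100)\le(100e/q)^{N/100}\le q^{-N/200}.$$
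We obtain four estimates:

- (i) $h_j(M\setminus T)\ge\eta-1\ge\eta/2$ for $j\in J$;
- (ii) $h_j(A)\ge H-1$ if $|A|<K-N/50$;
- (iii) $h_j(A)\ge(N\log q)/200\ge50H$ if $|A|\le N/50$;
- (iv) $h_j(A)\le H$ if $|A|\ge N/3$.

By (7), (iii) and Lemma 2, the maximal effect state over $Z$ is all ones, and $\pi\ge1/2$.

Consider a partition that pairs all of $Z$ with $\lceil N/3\rceil$ mechanism units. By (iv), its informativeness per severed connection is at most $7H/N$.

Next consider any partition with a mechanism part $M\setminus T$, where $1\le t\le N/50$. Suppose that $n$ purview units lie outside this part. Each of them keeps only a subset of $T$, so (iii) applies to it. Also $|Z|\le\mathcal N(\theta)\le t|Z|+nN$. Every unit of $J$ contributes at least $\eta/2$, by either (i) or (iii). Thus (8) gives
$$\sum_{j\in Z}h_j(M_j)\ge\max\{20Ht|Z|/N,\ 50Hn\}\ge10H\mathcal N(\theta)/N.$$
The informativeness is at least this sum plus $\log\pi\ge-1$. Per severed connection, it is at least $10H/N-1/|Z|>7H/N$. So this partition is not a MIP.

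At every MIP, therefore, each purview unit keeps fewer than $K-N/50$ inputs. By (ii),
$$\varphi_e(M,Z)\ge\tfrac12\big(|Z|(H-1)-1\big)\ge c_1HN/4.\tag{9}$$

**Step 5: congruence.** The system's maximal effect state is all ones, since every unit is on at $X=S$.

Suppose that the maximal state of $M$ over some purview has $n\ge1$ entries other than $1$. Its selectivity is at most $(q-2)^{-n}$. Apply (1) with $|M\setminus T|=\lceil N/3\rceil$, and use (iv). The integrated effect information over this purview is at most
$$4(q-2)^{-n}(NH+nN\log q)=o(HN).$$
By (9), such a purview is not maximally irreducible. So the effect of $M$ is congruent. By Lemma 5, its cause is congruent too, and $\varphi_c(M)\ge HN$.

Each eligible mechanism is thus a congruent distinction with $\varphi(M)\ge c_1HN/4$, with probability $1-o(1)$. Some choice of the formulas achieves this for at least half of the eligible mechanisms. Hence $\gamma^\circ=\Omega(H/N)$.

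For the last sentence of Theorem 4, note that when $q\ge N^{1+\delta}$, the quantity $L$ has order $\log q$ and $(\log N)/L\le1/\delta$. The statement about $\gamma$ is part of Theorem 3, which we now complete. ∎

*Proof of the lower bounds in Theorem 3.* If $q\le N/\log N$, use $\gamma\ge\gamma^\circ$. The same works when $1\le L\le(\log N)^{1/3}$, because the first term of the minimum in Theorem 4 is then the smaller one.

If $L>(\log N)^{1/3}$, then $\log(q/N)\sim L$. Apply Proposition 3 with $r=\lceil2\log N/\log(q/N)\rceil$, for which $\lambda^r\le N^{-2}$. This gives
$$\gamma=\Omega\Big(\frac{L^2}{L+\log N}\Big)=\Omega\Big(\frac{L^2}{\log q}\Big).\qquad∎$$
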